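\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\on}{{\restriction}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\we}{\mathit{west}}
\newcommand{\so}{\mathit{south}}
\newcommand{\fine}{{\mbox{ }\nolinebreak\hfill{$\Box$}}}

\begin{document}
\pagestyle{headings}

\title{D-place Bisimilarity is Fully-concurrent Bisimilarity under Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fully-concurrent (i.e., history-preserving) bisimilarity $\sim_{fc}$ is undecidable on finite Petri nets. Gorrieri \cite{Gor21} introduced a decidable refinement, d-place bisimilarity $\sim_d$, and conjectured that no coarser decidable equivalence respects both causality and branching time.
We prove that $\sim_d$ (with pre-sets matched token by token) is exactly what $\sim_{fc}$ becomes under replication. If one token on $s_1$ suffices to fire some transition, then $s_1 \sim_d s_2$ iff $n\cdot s_1 \sim_{fc} n\cdot s_2$ for all $n$, iff this holds for one $n$ beyond an exponential cutoff. The same is true of the hereditary variant of $\sim_{fc}$. Hence these parameterized problems are decidable, for unbounded nets with arbitrary synchronization.
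It follows that $\sim_d$ is the coarsest equivalence, decidable or not, that is included in $\sim_{fc}$ and preserved by prefixing and scalar multiplication. This proves the conjecture for equivalences with these closure properties; for arbitrary equivalences it fails. Moreover, the coarsest congruence for prefixing and multiset union included in $\sim_{fc}$ is decidable in polynomial time.
Finally, both causality and branching time are needed: the parameterized problem is undecidable for every equivalence between ST bisimilarity and trace equivalence, and for every equivalence between causal equivalence and pomset trace equivalence.
\end{abstract}

%
\section{Introduction}
%

The standard equivalence on Place/Transition nets that accounts for causality and branching time together is \emph{fully-concurrent bisimilarity} $\sim_{fc}$ \cite{BDKP91}. It is decidable on bounded nets \cite{Vog91,MP97,CG23} and on nets without synchronization \cite{FJLS10,Gor22}. Once unboundedness and synchronization are combined, it is undecidable \cite{Jan95,Esp98}. Its \emph{hereditary} variant $\sim_{hfc}$, in which events may also be undone, is undecidable already on safe nets \cite{JNS03}.

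One way around this obstacle is to compare places instead of markings. \emph{Place bisimilarity} $\sim_p$ \cite{ABS91} asks for a relation on places such that markings related token by token can match each other's transitions token by token. Gorrieri \cite{Gor21} proved it decidable. He also introduced the coarser \emph{d-place bisimilarity} $\sim_d$, which may disregard tokens that can never be used.

The weak point of this approach is that these equivalences have been known only as sufficient conditions for behavioral equivalence. They inspect the structure of the net, including transitions that can never fire, and have been criticized for this \cite{ABS91,G15}. When two markings fail the test, it is not clear that anything has been learned about their behavior. Two suggestions are made in \cite{Gor21} in reply. The first is the conjecture that $\sim_d$ is the coarsest decidable equivalence that respects causality and branching time. The second, offered only as an approximate intuition, is that two places should count as equivalent when they behave alike for every number of tokens put on them.

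We show that this intuition is a theorem, and that it yields the correct form of the conjecture. Call a place \emph{active} if a single token on it enables some transition. Our main result (Theorem~\ref{main-th}) states that, if $s_1$ is active, then
\[
s_1 \sim_d s_2 \quad\Longleftrightarrow\quad \forall n.\; n\cdot s_1 \sim_{fc} n\cdot s_2 \quad\Longleftrightarrow\quad \forall n.\; n\cdot s_1 \sim_{hfc} n\cdot s_2 ,
\]
and that a single, exponentially large $n$ already gives the answer. If all input arcs have weight one, the hypothesis on $s_1$ can be omitted. Arbitrary markings are covered by putting an action prefix in front of them. Throughout, $\sim_d$ matches pre-sets token by token, as intended in \cite{Gor21}; Example~\ref{reading-ex} explains why this has to be stated.

Read from right to left, the theorem says that d-place bisimulation is a complete proof method. It is also a decidability result in parameterized verification. Suppose two protocols are each run by $n$ identical processes, which may synchronize and create further processes. Whether they are fully-concurrent bisimilar for $n=1$ is undecidable. Whether they are so for all $n$ is in NP, provided the initial place is active.

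The idea of the proof is as follows. An observer of $\sim_{fc}$ sees only the partial order of the events, so in general a transition can consume a token unnoticed. The undecidability proof of \cite{Jan95} depends on this. With enough spare initial tokens, however, any usable token produced by an event $e$ can be consumed by a fresh computation that is otherwise unrelated to the past, and this gives $e$ a new immediate successor. So the observer can \emph{count} the usable tokens that each event still owns. By Hall's theorem, whenever a candidate place relation fails, the observer can then isolate two corresponding tokens whose places are not yet related. By repeating the experiment, the observer collects many copies of one such pair and adds it to the relation. This can happen only finitely often, and the final relation is a d-place bisimulation.

We draw three consequences.
\begin{itemize}
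\item $\sim_d$ is the coarsest equivalence included in $\sim_{fc}$ that is preserved by prefixing and by scalar multiplication (Theorem~\ref{coarsest-th}). Decidability is not assumed. With no closure hypothesis, the conjecture of \cite{Gor21} fails for a simple reason (Example~\ref{literal-ex}).
\item The coarsest congruence for prefixing and multiset union included in $\sim_{fc}$ is decidable in polynomial time (Theorem~\ref{cong-th}).
\item For arbitrary markings, $m_1\sim_p m_2$ iff $n\cdot m_1$ and $n\cdot m_2$ are causal-net bisimilar for all $n$ (Theorem~\ref{cn-th}).
\end{itemize}

Replication alone does not make equivalence checking decidable. We prove that the parameterized problem is undecidable if causality is weakened to ST semantics or below, and also if causality is kept but branching time is dropped. Table~\ref{tab} gives the resulting picture.

\begin{table}[t]
\centering
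\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Equivalence $\approx$ & $\forall n.\ n\cdot s_1\approx n\cdot s_2$ & \\
\hline
causal-net bisimilarity & iff $s_1\sim_p s_2$ & Theorem~\ref{cn-th}\\
(hereditary) fully-concurrent bisimilarity & iff $s_1\sim_d s_2$ & Theorem~\ref{main-th}\\
ST, step, interleaving bisimilarity; traces & undecidable & Theorem~\ref{st-th}\\
causal equivalence; pomset traces & undecidable & Theorem~\ref{lin-th}\\
\hline
\end{tabular}
\smallskip
\caption{Comparing two active places for every number of tokens}
\label{tab}
\end{table}

Section~\ref{def-sec} fixes notation. Section~\ref{place-sec} gives a finite characterization of $\sim_d$, and Section~\ref{sound-sec} shows that $\sim_d$ implies $\sim_{hfc}$. Section~\ref{main-sec} contains the main theorem, and Section~\ref{cn-sec} its analogue for $\sim_p$. Section~\ref{coarsest-sec} treats the conjecture and the coarsest congruence. Section~\ref{undec-sec} proves the undecidability results. Section~\ref{conc-sec} reviews related work and open problems.

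%
\section{Petri Nets}\label{def-sec}
%

We use the notation of \cite{Gor21}. For multisets over a finite set $S$, we write $\oplus$ for union (sum), $\ominus$ for difference, $n\cdot m$ for the scalar product, $\theta$ for the empty multiset, $|m|$ for the size and $\dom(m)$ for the support. The restriction of $m$ to $X\subseteq S$ is $m\on X$. An element $s$ also stands for the multiset containing just $s$.

\begin{definition}{\bf (P/T net)}
A \emph{net} $N=(S,A,T)$ consists of finite sets of places, labels and transitions. A transition is a triple $t=(\pre t,l(t),\post t)$, where $l(t)\in A$ and $\pre t\neq\theta$ and $\post t$ are multisets over $S$. A \emph{marking} is a multiset over $S$. A place $s$ is \emph{active} if $\pre t=s$ for some $t\in T$.
\fine
\end{definition}

Markings to be compared belong to the same net; to compare two nets, take their disjoint union. In complexity statements, multisets are written in unary.

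\begin{definition}{\bf (Prefixing)}
Let $m$ be a marking and $a$ a label, possibly new. \emph{Prefixing} $m$ by $a$ extends the net with a new place, called $a.m$, and the transition $(a.m,\,a,\,m)$.
\fine
\end{definition}

The place $a.m$ is active, and the behavior of the old markings is unchanged.

\subsection{Sequential and Concurrent Semantics}

We write $m[t\rangle m'$ if $\pre t\subseteq m$ and $m'=(m\ominus\pre t)\oplus\post t$. Labeling this move by $l(t)$ gives a transition system on markings. Its bisimilarity is \emph{interleaving bisimilarity} $\sim_{int}$. Two markings are \emph{trace equivalent} if they can perform the same finite sequences of labels.

In ST semantics \cite{vGV87}, transitions take time. An \emph{ST-state} is a pair $(m,\sigma)$, where $\sigma$ is a sequence of running transitions. If $\pre t\subseteq m$, then $t$ can \emph{start}; this move has label $l(t)^+$ and leads to $(m\ominus\pre t,\sigma t)$. The $j$-th transition $t$ of $\sigma$ can \emph{finish}; this move has label $j^-$, deletes that entry of $\sigma$ and adds $\post t$ to $m$. Markings $m_1,m_2$ are \emph{ST bisimilar} if $(m_1,\epsilon)$ and $(m_2,\epsilon)$ are bisimilar. Step bisimilarity and $\sim_{int}$ lie between ST bisimilarity and trace equivalence.

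\subsection{Causality-based Semantics}

\begin{definition}{\bf (Process)}
A \emph{causal net} is a finite acyclic net with arcs of weight one, in which each place (\emph{condition}) is produced by at most one transition (\emph{event}) and consumed by at most one. A condition is \emph{initial} if no event produces it, and \emph{maximal} if no event consumes it.

A \emph{process} of a marking $m$ is a pair $\pi=(C,\rho)$, where $C$ is a causal net and $\rho$ maps conditions to places and events to transitions. The map $\rho$ preserves labels, pre-sets and post-sets, and sends the initial conditions to $m$, counting multiplicities. A \emph{move} $\pi\xrightarrow{e}\pi'$ adds one event $e$, which consumes maximal conditions of $\pi$ and produces new ones.
\fine
\end{definition}

For events, $e\prec f$ means that there is a nonempty path from $e$ to $f$. We write $e\lessdot f$, and call $e$ an \emph{immediate predecessor} of $f$, if $e\prec f$ and no event lies strictly between them. We shall use two obvious facts.
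\begin{enumerate}
\item[(F1)] An event is minimal iff it consumes only initial conditions.
\item[(F2)] If $e\lessdot f$, then $f$ consumes a condition produced by $e$.
\end{enumerate}

\begin{definition}{\bf (Fully-concurrent bisimulation)}
An \emph{fc-bisimulation} is a set $\mathcal R$ of triples $(\pi_1,g,\pi_2)$, where $g$ is an isomorphism between the labeled partial orders of events of the processes $\pi_1$ and $\pi_2$, with the following property. If $(\pi_1,g,\pi_2)\in\mathcal R$ and $\pi_1\xrightarrow{e_1}\pi_1'$, then there is a move $\pi_2\xrightarrow{e_2}\pi_2'$ with $(\pi_1',g\cup\{(e_1,e_2)\},\pi_2')\in\mathcal R$; and likewise for the moves of $\pi_2$.

It is \emph{hereditary} if it is also closed under deleting a $\prec$-maximal event $e$ from $\pi_1$ and $g(e)$ from $\pi_2$, together with the conditions they produce.

We write $m_1\sim_{fc}m_2$ (resp.\ $m_1\sim_{hfc}m_2$) if some fc-bisimulation (resp.\ some hereditary one) relates event-free processes of $m_1$ and $m_2$.
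\fine
\end{definition}

\begin{definition}{\bf (Causal-net bisimulation)}
A \emph{cn-bisimulation} is a set $\mathcal R$ of triples $(\rho_1,C,\rho_2)$, where $(C,\rho_1)$ and $(C,\rho_2)$ are processes, with the following property. If $(\rho_1,C,\rho_2)\in\mathcal R$ and $(C,\rho_1)\xrightarrow{e}(C',\rho_1')$, then there is a move $(C,\rho_2)\xrightarrow{e}(C',\rho_2')$ with $(\rho_1',C',\rho_2')\in\mathcal R$; and likewise with the sides exchanged. We write $m_1\sim_{cn}m_2$ if some cn-bisimulation relates event-free processes of $m_1$ and $m_2$.
\fine
\end{definition}

The linear-time counterparts are the following (see \cite{G15}). Two markings are \emph{causally equivalent} if their processes have the same causal nets, and \emph{pomset trace equivalent} if their processes have the same labeled partial orders of events, in both cases up to isomorphism.

%
\section{Place and D-place Bisimilarity}\label{place-sec}
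%

\subsection{Additive Closures and Bisimulations}

Let $R\subseteq(S\cup\{\theta\})\times(S\cup\{\theta\})$. The relation $R^\odot$ consists of all pairs of markings $(p_1\oplus\dots\oplus p_k,\ q_1\oplus\dots\oplus q_k)$ with $k\geq0$ and all $(p_j,q_j)\in R$. The relation $R^\oplus$ is defined in the same way, but using only pairs in $R\cap(S\times S)$.

Both relations are closed under sums of pairs. Membership in $R^\oplus$ means that there is a perfect matching along $R$ between the tokens of the two markings, so it can be tested in polynomial time. On relations between places, the operation $(\cdot)^\oplus$ commutes with inverse and with composition.

\begin{definition}\label{dplace-def}{\bf (D-place and place bisimulation)}
The relation $R$ is a \emph{d-place bisimulation} if, whenever $(m_1,m_2)\in R^\odot$ and $m_1[t_1\rangle m_1'$, there is a firing $m_2[t_2\rangle m_2'$ with
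\[
l(t_1)=l(t_2),\qquad (\pre{t_1},\pre{t_2})\in R^\oplus,\qquad (\post{t_1},\post{t_2})\in R^\odot,\qquad (m_1',m_2')\in R^\odot,
\]
and likewise for the firings of $m_2$. It is a \emph{place bisimulation} if moreover $R\subseteq S\times S$. We write $m_1\sim_d m_2$ (resp.\ $m_1\sim_p m_2$) if $(m_1,m_2)\in R^\odot$ for some d-place (resp.\ place) bisimulation $R$.
\fine
\end{definition}

\begin{example}\label{reading-ex}
In \cite[Sect.~6]{Gor21} the condition on pre-sets is written with $R^\odot$, and is then said to amount to the one with $R^\oplus$. The two conditions in fact differ. Consider the transitions
\[
(u,b,p),\quad (p\oplus v,a,\theta),\quad (v,a,\theta),\quad (u',b,\theta),\quad (v',a,\theta).
\]
The relation $\{(u,u'),(v,v'),(p,\theta)\}$ satisfies the version with $R^\odot$. Yet $u\oplus v$ can perform an $a$ caused by $b$, and $u'\oplus v'$ cannot. So it is the version with $R^\oplus$ that respects causality, and we adopt it. All the properties of $\sim_d$ that we need are proved below.
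\fine
\end{example}

\subsection{A Finite Characterization}

\begin{definition}{\bf (Stable set, useful place)}
A set $P\subseteq S$ is \emph{stable} if $\dom(\pre t)\subseteq P$ implies $\dom(\post t)\subseteq P$, for all $t\in T$. Its set of \emph{useful} places is
\[
U(P)=\bigcup\{\dom(\pre t)\mid t\in T,\ \dom(\pre t)\subseteq P\}.
\]
We denote by $P(m)$ the least stable set containing $\dom(m)$, and put $U(m)=U(P(m))$. In a process of $n\cdot m$, a condition is \emph{useful} if it is mapped into $U(m)$.
\fine
\end{definition}

All the conditions of such a process are mapped into $P(m)$. Hence \emph{every consumed condition is useful}.

\begin{definition}\label{closed-def}{\bf (Closed relation)}
Let $U_1,U_2\subseteq S$. A relation $Q\subseteq U_1\times U_2$ is \emph{closed} for $(U_1,U_2)$ if, for all transitions $t$ and markings $m$:
\begin{enumerate}
\item if $(\pre t,m)\in Q^\oplus$, there is $t'$ with $\pre{t'}=m$, $l(t')=l(t)$ and $(\post t\on U_1,\post{{t'}}\on U_2)\in Q^\oplus$;
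\item if $(m,\pre t)\in Q^\oplus$, there is $t'$ with $\pre{t'}=m$, $l(t')=l(t)$ and $(\post{{t'}}\on U_1,\post t\on U_2)\in Q^\oplus$.
\fine
\end{enumerate}
\end{definition}

By \cite[Sect.~5]{Gor21}, the place bisimulations are exactly the relations closed for $(S,S)$. Here is the counterpart for $\sim_d$.

\begin{lemma}\label{char-lem}
The following are equivalent.
\begin{enumerate}
\item[(a)] $m_1\sim_d m_2$.
\item[(b)] With $U_i=U(m_i)$, some $Q$ closed for $(U_1,U_2)$ satisfies $(m_1\on U_1,m_2\on U_2)\in Q^\oplus$.
\item[(c)] The same holds with $U_i=U(P_i)$, for some stable sets $P_i\supseteq\dom(m_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). Let $R$ be a d-place bisimulation with $(m_1,m_2)\in R^\odot$, and let $P_i=P(m_i)$. Since $P_1$ and $P_2$ are stable, $R$ keeps these properties when intersected with $(P_1\cup\{\theta\})\times(P_2\cup\{\theta\})$. So assume that $R$ is included in this product.

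Consider the set of places occurring as left components of $R$. It contains $\dom(m_1)$. It is also stable: if it contains $\dom(\pre t)$, then $(\pre t,m)\in R^\odot$ for some $m$, and the answer of $m$ to $t$ provides partners for the places of $\post t$. Thus every place of $P_1$ has a partner in $R$, possibly $\theta$. The same holds for $P_2$ on the right.

Let $(p,q)\in R$ with $p\in U_1$. Choose $t$ with $p\in\dom(\pre t)\subseteq P_1$. Give one occurrence of $p$ in $\pre t$ the partner $q$, give each other token of $\pre t$ any partner, and let $m$ be the sum of the partners. Then $(\pre t,m)\in R^\odot$ and $|m|\leq|\pre t|$. The answer $t'$ to $t$ satisfies $\pre{t'}\subseteq m$ and $|\pre{t'}|=|\pre t|$. Hence $\pre{t'}=m$ and no partner is $\theta$, so $q\in U_2$. Symmetrically, $q\in U_2$ implies $p\in U_1$.

Put $Q=R\cap(U_1\times U_2)$. By what we have just shown, $(m,m')\in R^\odot$ implies $(m\on U_1,m'\on U_2)\in Q^\oplus$. If $(\pre t,m)\in Q^\oplus$, then the answer of $m$ to $t$ has pre-set $m$, by comparing sizes. So $Q$ satisfies clause 1 of Definition~\ref{closed-def}. Clause 2 is symmetric.

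(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $R=Q\cup((P_1\setminus U_1)\times\{\theta\})\cup(\{\theta\}\times(P_2\setminus U_2))$. Then $(m,m')\in R^\odot$ iff $\dom(m)\subseteq P_1$, $\dom(m')\subseteq P_2$ and $(m\on U_1,m'\on U_2)\in Q^\oplus$. In particular, $(m_1,m_2)\in R^\odot$. Take any such pair $(m,m')$ and fix a matching of its useful tokens. If $m$ enables $t$, then $\pre t\subseteq m\on U_1$. By closedness, the partners of the tokens of $\pre t$ form the pre-set of a transition $t'$ with the same label and with $(\post t,\post{{t'}})\in R^\odot$. The remaining tokens are still matched, so the markings reached are in $R^\odot$. The moves of $m'$ are treated symmetrically.
\fine
\end{proof}

\begin{proposition}\label{np-prop}
Deciding $m_1\sim_d m_2$ is in NP.
\end{proposition}
\begin{proof}
Compute the sets $U(m_i)$ and guess $Q$. To check clause 1 for $\pre t=p_1\oplus\dots\oplus p_k$, we may assume that each $p_j$ has a partner in $Q$. Compute in turn the sets $X_j=\{m\mid(p_1\oplus\dots\oplus p_j,m)\in Q^\oplus\}$. Adding a fixed partner of $p_{j+1}$ embeds $X_j$ into $X_{j+1}$, and every element of $X_k$ must be a pre-set. So we can reject as soon as $|X_j|>|T|$. Clause 2 is symmetric, and what remains is a polynomial number of matching problems.
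\fine
\end{proof}

\begin{lemma}\label{prefix-lem}
Prefixing does not change $\sim_d$ on the old markings, and $a.m_1\sim_d a.m_2$ iff $m_1\sim_d m_2$.
\end{lemma}
\begin{proof}
For old markings, condition (b) of Lemma~\ref{char-lem} involves only old places and transitions. If $Q$ witnesses (b) for $m_1,m_2$, then $Q\cup\{(a.m_1,a.m_2)\}$ witnesses it for $a.m_1,a.m_2$. Conversely, the only move of $a.m_1$ must be answered by the only move of $a.m_2$.
\fine
\end{proof}

%
\section{D-place Bisimilarity Implies Hereditary Fully-concurrent Bisimilarity}\label{sound-sec}
%

This is the easy direction of the main theorem. The argument follows those given for $\sim_d\,\subseteq\,\sim_{fc}$ in \cite{Gor21} and for $\sim_p\,\subseteq\,\sim_{hfc}$ in \cite{GL25}.

\begin{theorem}\label{sound-th}
If $m_1\sim_d m_2$, then $n\cdot m_1\sim_{hfc}n\cdot m_2$ for all $n$.
\end{theorem}
\begin{proof}
Since $R^\odot$ is closed under sums, $n\cdot m_1\sim_d n\cdot m_2$. So it suffices to treat $n=1$. Take $Q$ as in Lemma~\ref{char-lem}(b). Consider triples $(\pi_1,g,\pi_2)$, where $\pi_i=(C_i,\rho_i)$ is a process of $m_i$ and $g$ is a label-preserving bijection on events. Put such a triple in $\mathcal R$ if there is a bijection $\beta$ between the useful conditions of $\pi_1$ and of $\pi_2$ such that, for all useful $b$ and all $e$,
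\[
(\rho_1(b),\rho_2(\beta(b)))\in Q,\qquad b\in\pre e\Leftrightarrow\beta(b)\in\pre{g(e)},\qquad b\in\post e\Leftrightarrow\beta(b)\in\post{g(e)}.
\]
A path between events passes only through consumed, hence useful, conditions. So $g$ is an order isomorphism. The set $\mathcal R$ contains the event-free triple, and it is closed under deleting maximal events, by restricting $\beta$.

Let $\pi_1\xrightarrow{e}\pi_1'$, where $e$ is an occurrence of $t$. The conditions in $\beta(\pre e)$ are maximal in $\pi_2$, and $(\pre t,\rho_2(\beta(\pre e)))\in Q^\oplus$. Let $t'$ be given by clause 1 of Definition~\ref{closed-def}. Extend $\pi_2$ by an occurrence of $t'$ consuming $\beta(\pre e)$, and extend $\beta$ along a matching of $\post t\on U_1$ with $\post{{t'}}\on U_2$. The new triple is in $\mathcal R$. The moves of $\pi_2$ are symmetric.
\fine
\end{proof}

%
\section{Replicated Fully-concurrent Bisimilarity is Decidable}\label{main-sec}
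%

We begin with an example of how additional tokens expose the structure of a net.

\begin{example}\label{run-ex}
Adapting an example of \cite{Gor21}, consider the transitions
\[
(s,a,p\oplus q),\quad(p\oplus q,b,\theta),\qquad(s',a,2\cdot p'),\quad(2\cdot p',b,\theta).
\]
Clearly $s\sim_{fc}s'$. But $s\not\sim_d s'$, since a closed relation containing $(s,s')$ contains $(p,p')$, and $2\cdot p$ is not a pre-set.

Now start from $4\cdot s$ and $4\cdot s'$. Perform four $a$-events $e_1,\dots,e_4$, then a $b$ caused by $e_1,e_2$ and a $b$ caused by $e_3,e_4$. On both sides, each $e_j$ has one token left. On the left, two of these tokens lie on the same place. The $b$-event that consumes the two corresponding tokens on the right has no answer with the same causes.
\fine
\end{example}

For a net $N=(S,A,T)$, let $w\geq2$ bound the sizes of all pre-sets and post-sets, and put
\[
h=|S|^2,\qquad K=w^{|S|},\qquad \gamma=wh+1,\qquad n_0=2K\gamma^h .
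\]

In Sections~\ref{count-sec} and~\ref{extract-sec} we fix places $s_1,s_2$, with $s_1$ active, a number $n\geq1$, and an fc-bisimulation $\mathcal R$ proving $n\cdot s_1\sim_{fc}n\cdot s_2$. We put $U_i=U(s_i)$, and ``closed'' means closed for $(U_1,U_2)$.

A \emph{position} is a triple $(\pi_1,g,\pi_2)\in\mathcal R$ in which $\pi_i$ is a process of $n\cdot s_i$. We identify $e$ with $g(e)$. To \emph{play} some moves on one side is to pass to a position in which they have been made and answered according to $\mathcal R$.

\subsection{Counting Tokens by Means of Causality}\label{count-sec}

\begin{definition}{\bf (Reserve, residue)}
The \emph{reserve} of $\pi_i$ is the number of its conditions that are both initial and maximal. The \emph{residue} $M_i(e)$ of an event $e$ is the multiset of the places of the useful maximal conditions that $e$ produces in $\pi_i$.
\fine
\end{definition}

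\begin{lemma}\label{probe-lem}{\bf (Probe)}
Let $\pi$ be a process of $n\cdot s_i$ with reserve at least $K$, and let $b$ be a useful maximal condition produced by an event $e$. Then there is a sequence of moves from $\pi$ that consumes $b$, at most $K$ initial conditions and no other condition of $\pi$, and whose last event $f$ satisfies $e\lessdot f$.
\end{lemma}
\begin{proof}
Let $P^0=\{s_i\}$, and obtain $P^{j+1}$ from $P^j$ by adding $\dom(\post t)$ for all $t$ with $\dom(\pre t)\subseteq P^j$. Then $P^{|S|-1}=P(s_i)$. By induction on $j$, each place of $P^j$ can be marked starting from $w^j\cdot s_i$: obtain the at most $w$ input tokens of a suitable transition separately, and then fire it.

Since $b$ is useful, there is $t$ with $\rho(b)\in\dom(\pre t)\subseteq P(s_i)$. For each of the other tokens of $\pre t$, set aside $w^{|S|-1}$ conditions of the reserve and obtain that token from them alone. Then add an occurrence $f$ of $t$, consuming these tokens and $b$. Each input of $f$ other than $b$ is initial, or is produced by a new event having no predecessor in $\pi$. Hence no event lies strictly between $e$ and $f$.
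\fine
\end{proof}

We call this sequence of moves a \emph{probe} of $b$.

\begin{lemma}\label{balance-lem}{\bf (Balance)}
The place $s_2$ is active, and in every position the two reserves are equal. If they are at least $wK$, then $|M_1(e)|=|M_2(e)|$ for every event $e$.
\end{lemma}
\begin{proof}
In the initial position, play $n$ minimal events on the left, which is possible as $s_1$ is active. The $n$ answers are minimal too. By (F1), each of them consumes exactly one initial condition and nothing else. So $s_2$ is active.

If one side of a position has reserve $r$, play $r$ new minimal events on that side. Each answer consumes at least one initial condition, so the other reserve is at least $r$.

Now let the reserve be at least $wK$, and let $k=|M_1(e)|\leq w$. On the left, probe one after the other the $k$ useful maximal conditions produced by $e$. This creates distinct new events $f_1,\dots,f_k$ with $e\lessdot f_j$. The same relations hold on the right. By (F2), each $f_j$ consumes there a condition produced by $e$. These $k$ conditions are distinct, they were maximal in the original position, and they are useful because they get consumed. Hence $|M_2(e)|\geq k$. The converse inequality is symmetric.
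\fine
\end{proof}

From now on we speak of the reserve of a position. Lemma~\ref{balance-lem} states a property of the position itself, so applying it costs no reserve.

\begin{lemma}\label{local-lem}{\bf (Locality)}
Suppose that some play leads from a position $X$ to a position with reserve at least $wK$. During this play the two sides consume equally many initial conditions and, for each event $e$ of $X$, equally many conditions produced by $e$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{balance-lem} to the first and the last position, and subtract. Recall that all consumed conditions are useful.
\fine
\end{proof}

\subsection{Extracting a Place Relation}\label{extract-sec}

An fc-bisimulation does not say which token on the left corresponds to which token on the right. The correspondence is forced, however, when an event has a single useful token left.

\begin{definition}{\bf (Sample)}
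In a position, a \emph{sample} of $(p,q)\in U_1\times U_2$ is an event $e$ with $M_1(e)=p$ and $M_2(e)=q$. The position is \emph{$(Q,k)$-stocked} if it has at least $k$ samples of each pair in $Q\setminus\{(s_1,s_2)\}$.
\fine
\end{definition}

The pair $(s_1,s_2)$ needs no samples, because the reserve supplies it.

\begin{lemma}\label{extract-lem}{\bf (Extraction)}
Let $(s_1,s_2)\in Q\subseteq U_1\times U_2$, where $Q$ is not closed. Let $X$ be a $(Q,w)$-stocked position with reserve at least $2wK$. Then there is a play from $X$ after which
\begin{enumerate}
\item[(i)] some new event is a sample of a pair outside $Q$;
\item[(ii)] the reserve has decreased by at most $wK$;
\item[(iii)] all samples of $X$ are intact, except for at most $w$ samples of pairs in $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
The play consists of one event followed by at most $w-1$ probes. It therefore uses at most $w+(w-1)K\leq wK$ initial conditions. This gives (ii), and shows that Lemmas~\ref{probe-lem}--\ref{local-lem} apply throughout.

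Both $s_1$ and $s_2$ are active, so by symmetry we may assume that clause 1 of Definition~\ref{closed-def} fails, for some $t$ and $m$. Write $\pre t=p_1\oplus\dots\oplus p_k$ and $m=q_1\oplus\dots\oplus q_k$, with $(p_j,q_j)\in Q$ and $k\leq w$. For each $j$, choose a condition of the left reserve if $(p_j,q_j)=(s_1,s_2)$, and a sample of $(p_j,q_j)$ otherwise. Make all these choices distinct. On the left, play an occurrence $f$ of $t$ that consumes the chosen initial conditions and the remaining useful condition of each chosen sample.

By Lemma~\ref{local-lem}, the answer consumes as many initial conditions, the remaining useful condition of each chosen sample, and nothing else. So it is an occurrence of a transition $t'$ with $\pre{t'}=m$ and $l(t')=l(t)$. By the choice of $t$ and $m$,
\[
(M_1(f),M_2(f))=(\post t\on U_1,\post{{t'}}\on U_2)\notin Q^\oplus .
\]

Let $B_1$ and $B_2$ be the sets of useful conditions produced by $f$ on the two sides. By Lemma~\ref{balance-lem}, $|B_1|=|B_2|$. Join $b_1\in B_1$ to $b_2\in B_2$ if their places are related by $Q$. This bipartite graph has no perfect matching. By Hall's theorem \cite{Hall35}, some $Z_1\subseteq B_1$ has fewer than $|Z_1|$ neighbors.

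On the left, probe all the conditions of $B_1\setminus Z_1$. By Lemma~\ref{balance-lem}, the set $Z_2$ of conditions of $B_2$ that are still maximal has size $|Z_1|$. Hence some $b_2\in Z_2$ has no neighbor in $Z_1$. On the right, probe all the conditions of $Z_2\setminus\{b_2\}$. By Lemma~\ref{balance-lem} again, exactly one $b_1\in Z_1$ is still maximal. Now $f$ is a sample of $(\rho_1(b_1),\rho_2(b_2))\notin Q$, which gives (i). The number of probes is $|B_1|-1\leq w-1$, as announced.

On the side where it is played, none of these probes consumes a condition produced by an event of $X$. By Lemma~\ref{local-lem}, neither does its answer. So only the samples chosen for $f$ are affected, which gives (iii).
\fine
\end{proof}

\begin{lemma}\label{sat-lem}{\bf (Saturation)}
If $n\geq n_0$, then some closed relation contains $(s_1,s_2)$.
\end{lemma}
\begin{proof}
Suppose not. Put $k_j=\gamma^{h+1-j}$, so that $k_j=k_{j+1}+whk_{j+1}$. For $j=1,\dots,h+1$ we construct a relation $Q_j\subseteq U_1\times U_2$, containing $(s_1,s_2)$ and having at least $j$ elements, together with a $(Q_j,k_j)$-stocked position $X_j$. For $j=h+1$ this is absurd, as $|S\times S|=h$.

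Since $s_1$ and $s_2$ are active, they are useful. Take $Q_1=\{(s_1,s_2)\}$, and let $X_1$ be the initial position.

Suppose that $Q_j$ and $X_j$ are given, with $j\leq h$. By assumption $Q_j$ is not closed. Starting from $X_j$, apply Lemma~\ref{extract-lem} with $Q_j$ exactly $hk_{j+1}$ times. Each application destroys at most $w$ samples. So the position is $(Q_j,k_{j+1}+w)$-stocked before each application, and $(Q_j,k_{j+1})$-stocked after the last. The $hk_{j+1}$ new samples all survive, because their pairs are outside $Q_j$. There are at most $h$ pairs, so some pair outside $Q_j$ has at least $k_{j+1}$ samples. Add this pair to $Q_j$ to obtain $Q_{j+1}$, and let $X_{j+1}$ be the position reached.

It remains to check the reserve. The total number of applications is
\[
h\,(1+\gamma+\dots+\gamma^{h-1})=(\gamma^h-1)/w ,
\]
and each costs at most $wK$. So before each application the reserve is at least
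$n_0-K(\gamma^h-1)+wK\geq K\gamma^h+wK\geq2wK$, as required.
\fine
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main-th}{\bf (Fully-concurrent bisimilarity under replication)}
Let $s_1,s_2$ be places of a net, with $s_1$ active. The following are equivalent.
\begin{enumerate}
\item $s_1\sim_d s_2$.
\item $n\cdot s_1\sim_{hfc}n\cdot s_2$ for all $n$.
\item $n\cdot s_1\sim_{fc}n\cdot s_2$ for all $n$.
\item $n\cdot s_1\sim_{fc}n\cdot s_2$ for some $n\geq n_0=2\,w^{|S|}\,(w|S|^2+1)^{|S|^2}$.
\end{enumerate}
In particular, these properties are decidable, and in NP.
\end{theorem}
\begin{proof}
The implication $1\Rightarrow2$ is Theorem~\ref{sound-th}, and $2\Rightarrow3\Rightarrow4$ is trivial. Lemmas~\ref{sat-lem} and~\ref{char-lem} give $4\Rightarrow1$. The last claim follows from Proposition~\ref{np-prop}.
\fine
\end{proof}

If all pre-sets are sets, the theorem holds for all pairs of places. Indeed, if $s_2$ is active we can exchange the two places. If neither is active, then every marking $n\cdot s_i$ is stuck, and all four statements are true.

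To treat arbitrary markings, we use a prefix. We can also let the net generate the copies itself. The \emph{replication} $!m$ is a further new place with the single transition $(!m,\ \mathit{new},\ !m\oplus a.m)$, where the label $\mathit{new}$ is used only for such transitions.

\begin{corollary}\label{mark-cor}
For arbitrary markings $m_1,m_2$ and any label $a\neq\mathit{new}$, the following are equivalent:
(1) $m_1\sim_d m_2$;
(2) $n\cdot(a.m_1)\sim_{fc}n\cdot(a.m_2)$ for all $n$;
(3) $!m_1\sim_{fc}{!m_2}$;
(4) $!m_1\sim_{hfc}{!m_2}$.
\end{corollary}
\begin{proof}
Lemma~\ref{prefix-lem} and Theorem~\ref{main-th} give (1)$\Leftrightarrow$(2). Assume (1). Adding the pairs $(a.m_1,a.m_2)$ and $(!m_1,!m_2)$ to the relation of Lemma~\ref{char-lem}(b) shows that $!m_1\sim_d{!m_2}$. Theorem~\ref{sound-th} then gives (4), and hence (3).

Assume (3). Play $n$ events labeled $\mathit{new}$, and consider all the triples that can then be reached without this label. Erase from them the $\mathit{new}$-events and the conditions on the places $!m_i$. No path between two remaining events passes through an erased node. So we obtain an fc-bisimulation for $n\cdot(a.m_1)$ and $n\cdot(a.m_2)$, which proves (2).
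\fine
\end{proof}

By (2), $\sim_d$ as given in Definition~\ref{dplace-def} is an equivalence relation.

\begin{example}
An exponential cutoff cannot be avoided. Take two copies of the net with transitions $(p_0,a,p_1)$ and $(2\cdot p_j,a,p_{j+1})$ for $1\leq j\leq k$, and add $(p_{k+1},b,\theta)$ to the first copy only. The two markings with $n$ tokens on $p_0$ are fc-bisimilar exactly when $n<2^k$.
\fine
\end{example}

\begin{example}
With weighted arcs, the hypothesis that $s_1$ is active is needed. Take the transitions $(j\cdot s_1,a,\theta)$ for $j\in\{2,4\}$ and $(j\cdot s_2,a,\theta)$ for $j\in\{2,3,4\}$. Say that $k\cdot s_i$ has level $\lfloor k/2\rfloor$. On either side, the levels reachable in one move from level $j$ are exactly the nonnegative numbers among $j-1$ and $j-2$. All events are minimal, so $n\cdot s_1\sim_{fc}n\cdot s_2$ for all $n$. But $s_1\not\sim_d s_2$, because $3\cdot s_1$ is not a pre-set. See also Theorem~\ref{noprefix-th}.
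\fine
\end{example}

%
\section{A Finer Variant: Replicated Causal-net Bisimilarity}\label{cn-sec}
%

A cn-bisimulation already pairs the tokens of the two sides. So no probes are needed, and neither is a prefix.

\begin{theorem}\label{cn-th}
For arbitrary markings $m_1,m_2$, the following are equivalent:
(1) $m_1\sim_p m_2$;
(2) $n\cdot m_1\sim_{cn}n\cdot m_2$ for all $n$;
(3) $n\cdot m_1\sim_{cn}n\cdot m_2$ for some $n\geq h\gamma^h$.
\end{theorem}
\begin{proof}
Statement (1) implies $n\cdot m_1\sim_p n\cdot m_2$, and $\sim_p\,\subseteq\,\sim_{cn}$ by \cite[Sect.~4]{Gor21}. This gives (2), and hence (3).

Assume (3). Then $|m_1|=|m_2|$, and we may suppose that this size is positive. Positions are now the triples $(\rho_1,C,\rho_2)$ of a cn-bisimulation proving (3). A sample of $(p,q)$ is a maximal condition $b$ with $\rho_1(b)=p$ and $\rho_2(b)=q$. Let $Q_1$ be the set of pairs with at least $\gamma^h$ samples in the initial position. For $X\subseteq S$, let $Y$ be the image of $X$ under $Q_1$. Counting initial conditions gives
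\[
n\,|m_1\on X|\ \leq\ n\,|m_2\on Y|+h(\gamma^h-1),
\]
and therefore $|m_1\on X|\leq|m_2\on Y|$. By Hall's theorem, $(m_1,m_2)\in Q_1^\oplus$. In particular, $Q_1\neq\emptyset$.

Suppose that no $Q\supseteq Q_1$ is closed for $(S,S)$. Take such a $Q$, say failing clause 1 for $t$ and $m$, and a position with at least $w$ samples of each pair in $Q$. Play $t$ on samples that realize a matching of $\pre t$ with $m$. The answer $t'$ has pre-set $m$ and the same label, so $(\post t,\post{{t'}})\notin Q^\oplus$. Hence one of the new conditions is a sample of a pair outside $Q$. At most $w$ samples have been consumed, all of pairs in $Q$.

These are properties (i) and (iii) of Lemma~\ref{extract-lem}, and no reserve is involved. The induction of Lemma~\ref{sat-lem}, started from $Q_1$ and with every pair stocked, thus yields a relation with more than $h$ elements, which is absurd. So some $Q\supseteq Q_1$ is closed for $(S,S)$. It is a place bisimulation with $(m_1,m_2)\in Q^\oplus$.
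\fine
\end{proof}

%
\section{The Coarsest Compositional Equivalences}\label{coarsest-sec}
%

\subsection{The Conjecture on D-place Bisimilarity}

As in \cite{Gor21}, we take ``respecting causality and branching time'' to mean being included in $\sim_{fc}$. Decidability alone does not single out $\sim_d$.

\begin{example}\label{literal-ex}
Consider the markings that are fc-bisimilar to the marking $s$ of Example~\ref{run-ex}. They form a union of $\sim_d$-classes, and they can be recognized by inspecting the processes with at most three events. Merging them into one class gives a decidable equivalence included in $\sim_{fc}$. It is strictly coarser than $\sim_d$, as it relates $s$ and $s'$.
\fine
\end{example}

The identification made in this example is no longer valid when several copies of the system are run together. We now show that this happens for every identification beyond $\sim_d$.

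\begin{definition}{\bf (Net equivalence)}
A \emph{net equivalence} $\approx$ assigns to each net an equivalence on its markings, in such a way that prefixing does not change it on the old markings. It is preserved
\begin{itemize}
\item by \emph{prefixing}, if $m_1\approx m_2$ implies $a.m_1\approx a.m_2$ for all $a$;
\item by \emph{scalar multiplication}, if $m_1\approx m_2$ implies $n\cdot m_1\approx n\cdot m_2$ for all $n$;
\item by \emph{union}, if $m_1\approx m_2$ implies $m_1\oplus m\approx m_2\oplus m$ for all $m$.
\fine
\end{itemize}
\end{definition}

Preservation by union implies preservation by scalar multiplication: replace one copy at a time.

\begin{theorem}\label{coarsest-th}{\bf (Full abstraction)}
D-place bisimilarity is the coarsest net equivalence included in $\sim_{fc}$ that is preserved by prefixing and scalar multiplication. The same holds with $\sim_{hfc}$ instead of $\sim_{fc}$. Place bisimilarity is the coarsest net equivalence included in $\sim_{cn}$ that is preserved by scalar multiplication.
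\end{theorem}
\begin{proof}
The relation $\sim_d$ has the required properties by Lemma~\ref{prefix-lem}, Theorem~\ref{sound-th} and the closure of $R^\odot$ under sums. If $\approx$ has them too and $m_1\approx m_2$, then $n\cdot(a.m_1)\sim_{fc}n\cdot(a.m_2)$ for all $n$. Hence $m_1\sim_d m_2$ by Corollary~\ref{mark-cor}. The claim about $\sim_p$ follows likewise from Theorem~\ref{cn-th}.
\fine
\end{proof}

\subsection{The Coarsest Congruence is Decidable in Polynomial Time}

Let $U=U(S)$ be the set of places that occur in some pre-set. The identity on $U$ is closed for $(U,U)$, and inverses and compositions of closed relations are closed. The composition of two reflexive relations contains both. Hence there is a largest reflexive relation $\equiv$ closed for $(U,U)$, and it is an equivalence. This is the construction of \cite{ABS91,AS92}, with the places outside $U$ disregarded. Define
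\[
m_1\sim_{d_{eq}}m_2\quad\mbox{iff}\quad(m_1\on U,\ m_2\on U)\in{\equiv^\oplus}.
\]

\begin{theorem}\label{cong-th}
The relation $\sim_{d_{eq}}$ is the coarsest net equivalence included in $\sim_{fc}$ that is preserved by prefixing and union. It is decidable in polynomial time.
\end{theorem}
\begin{proof}
Clearly $\sim_{d_{eq}}$ is an equivalence preserved by union. By Lemma~\ref{char-lem}(c) with $P_1=P_2=S$, it is included in $\sim_d$, and hence in $\sim_{fc}$.

Consider a net extended by prefixing. A relation closed in the new net, restricted to the old places, is closed in the old net. Conversely, the old $\equiv$ together with the identity on the new places is closed in the new net. So $\sim_{d_{eq}}$ is a net equivalence. If $m_1\sim_{d_{eq}}m_2$, the latter relation remains closed when $(a.m_1,a.m_2)$ is added. So $\sim_{d_{eq}}$ is preserved by prefixing.

Now let $\approx$ be any net equivalence with the stated properties, and let $m_1\approx m_2$. Choose distinct new labels $a$ and $a_s$, for $s\in S$, and put
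\[
\widehat m_i=a.m_i\ \oplus\ \bigoplus_{s\in S}a_s.s .
\]
Then $\widehat m_1\approx\widehat m_2$, so $\widehat m_1\sim_d\widehat m_2$ by Theorem~\ref{coarsest-th}. We have $U(\widehat m_i)=U\cup\dom(\widehat m_i)$. Let $Q$ be given by Lemma~\ref{char-lem}(b). Because of the labels, a matching of $\widehat m_1$ with $\widehat m_2$ along $Q$ must pair each $a_s.s$ with itself, and $a.m_1$ with $a.m_2$. Closedness then gives $(s,s)\in Q$ for all $s\in U$, and $(m_1\on U,m_2\on U)\in Q^\oplus$. Thus $Q\cap(U\times U)$ is reflexive and closed in the original net, so it is included in $\equiv$. Hence $m_1\sim_{d_{eq}}m_2$.

We compute $\equiv$ in the manner of \cite{AS92}. Let $L$ be the largest symmetric relation on $U$ with the following property: if $(p,q)\in L$ and $p\in\dom(\pre t)$, then there is $t'$ with
\[
\pre{t'}=(\pre t\ominus p)\oplus q,\qquad l(t')=l(t),\qquad(\post t\on U,\post{{t'}}\on U)\in L^\oplus .
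\]
The requirement on a pair is monotone in $L$. So $L$ is obtained in polynomial time from $U\times U$, by repeatedly deleting a violating pair together with its inverse. The relation $\equiv$ has the property, so ${\equiv}\subseteq L$.

Conversely, let $L^+$ be the transitive closure of $L$. If $(\pre t,m)\in(L^+)^\oplus$, then $m$ arises from $\pre t$ by a sequence of replacements of single tokens along $L$. Applying the property at each step gives a transition $t'$ with $\pre{t'}=m$, $l(t')=l(t)$ and $(\post t\on U,\post{{t'}}\on U)\in(L^+)^\oplus$. Being symmetric, $L^+$ is therefore closed. It is also reflexive, so $L\subseteq L^+\subseteq{\equiv}$.
\fine
\end{proof}

%
\section{Causality and Branching Time are Both Needed}\label{undec-sec}
%

The \emph{replicated problem} for an equivalence $\approx$ is the following: given a net and two active places $s_1,s_2$, decide whether $n\cdot s_1\approx n\cdot s_2$ for all $n$.

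\subsection{Equivalences not Respecting Causality}

We start from a variant of the construction of Jan\v{c}ar \cite{Jan95}. Consider a deterministic two-counter machine, started in state $q_0$ with empty counters. Every state except the halting state $q_H$ has either one outgoing increment edge, or a decrement edge and a zero edge for the same counter. Add a last edge, called $\mathit{halt}$, from $q_H$ to a new state $q_E$.

The net $J$ has a place for each counter and two \emph{control places} $q^1,q^2$ for each state $q$. Its labels are the edges. For an edge $\ell$ from $q$ to $\bar q$ that concerns the counter $c$, and for $i=1,2$, it has these transitions:
\[
\begin{array}{l@{\qquad}l}
\mbox{increment:}&(q^i,\ \ell,\ \bar q^{\,i}\oplus c)\\
\mbox{decrement:}&(q^i\oplus c,\ \ell,\ \bar q^{\,i})\\
\mbox{zero:}&(q^i,\ \ell,\ \bar q^{\,i})\quad\mbox{and}\quad(q^i\oplus c,\ \ell,\ \bar q^{\,3-i}\oplus c).
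\end{array}
\]
The only transition for the last edge is $(q_H^1,\mathit{halt},q_E^1)$.

\begin{lemma}\label{jan-lem}{\rm\cite{Jan95}}
If the machine halts, then $q_0^1$ and $q_0^2$ are not trace equivalent in $J$. Otherwise, $q_0^1\sim_{int}q_0^2$.
\end{lemma}
\begin{proof}
Along the run of the machine, a zero edge is taken only when its counter is empty, so the superscript cannot change. Hence a halting run followed by $\mathit{halt}$ is a trace of $q_0^1$ but not of $q_0^2$.

If the run is infinite, take the identity together with all pairs $(q^1\oplus m,q^2\oplus m)$ where $(q,m)$ is a configuration of the run. A correct step is copied. The only incorrect step available is a zero edge on a nonempty counter. It is answered with the other kind of zero transition, which makes the two markings equal.
\fine
\end{proof}

We now add a resource that is useless to one copy of the system, but sufficient for all copies as soon as there are two. It relies on the inequality
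\begin{equation}\label{ineq}
3\lfloor k/2\rfloor\geq k\qquad\mbox{for all }k\geq2 .
\end{equation}

\begin{theorem}\label{st-th}
The replicated problem is undecidable for every equivalence between ST bisimilarity and trace equivalence.
\end{theorem}
\begin{proof}
Add places $z_1,z_2,z_3$ to $J$. For every edge $\ell$ from $q$ to $\bar q$, including $\mathit{halt}$, and for all $i,j$, add the \emph{bypass} transition $(q^i\oplus2\cdot z_j,\ \ell,\ \bar q^{\,i}\oplus2\cdot z_j)$. With a new label $a$, let
\[
s_i=a.(q_0^i\oplus z_1\oplus z_2\oplus z_3).
\]
From one token on $s_i$, no bypass is ever enabled. So if the machine halts, $s_1$ and $s_2$ are not trace equivalent.

Suppose that it does not halt. We show that $n\cdot s_1$ and $n\cdot s_2$ are ST bisimilar. The \emph{outline} of an ST-state reachable from $n\cdot s_i$ consists of the number of tokens on $s_i$, the sequence of labels of the running transitions, and the marking of the control places with superscripts erased. It determines the number $k$ of finished $a$-transitions. Note that $k$ equals the number of control tokens plus the number of running edge transitions. If $k=1$, the \emph{$J$-marking} of the state is obtained by finishing the running edge transition, if any, and restricting to the places of $J$.

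Relate a state reachable from $n\cdot s_1$ to one reachable from $n\cdot s_2$ if they have the same outline and, in case $k=1$, their $J$-markings are interleaving bisimilar in $J$. We check that this is a bisimulation.

The start of an $a$ and the finish of any transition are copied. This keeps the outlines equal, since an edge determines its target. If $k$ becomes $1$, the $J$-markings are $q_0^1$ and $q_0^2$, and Lemma~\ref{jan-lem} applies. If $k$ stays $1$, they do not change.

Suppose that one side starts an edge $\ell$. If $k=1$, then no edge transition is running and no bypass is enabled, so we answer according to $\sim_{int}$ in $J$. If $k\geq2$, the other side has a control token on the source of $\ell$, and hence at most $k-1$ running bypasses. By (\ref{ineq}), there is $j$ such that fewer than $\lfloor k/2\rfloor$ of them use $z_j$. So at least two of the $k$ tokens of $z_j$ are available, and we answer with a bypass.
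\fine
\end{proof}

The same device shows that the prefix in Corollary~\ref{mark-cor} cannot be removed. The reason is that initial tokens have no causes by which they could be told apart.

\begin{theorem}\label{noprefix-th}
For arbitrary markings $m_1,m_2$, it is undecidable whether $n\cdot m_1\sim_{fc}n\cdot m_2$ for all $n$.
\end{theorem}
\begin{proof}
Add to $J$ the places $u_1,u_2,z_1,z_2,z_3$ and, with a new label $a$, the transitions $(u_i,a,q_0^i)$ and $(u_i\oplus2\cdot z_j,a,q_0^{i'})$, for all $i,i'\in\{1,2\}$ and all $j$. Let $m_i=u_i\oplus z_1\oplus z_2\oplus z_3$.

Let $n\geq2$. By (\ref{ineq}), as long as $u_i$ is marked, some $z_j$ holds two tokens. All $a$-events are minimal. So each of them can be answered by an $a$-event with the same post-set, and all other events can be copied. Thus $n\cdot m_1\sim_{fc}n\cdot m_2$.

For $n=1$, the first transition must be $(u_i,a,q_0^i)$, and the control token orders all events linearly. So $\sim_{fc}$ and $\sim_{int}$ agree on $m_1,m_2$. By Lemma~\ref{jan-lem}, $m_1\sim_{fc}m_2$ iff the machine does not halt.
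\fine
\end{proof}

\subsection{Equivalences not Respecting Branching Time}

\begin{theorem}\label{lin-th}
The replicated problem is undecidable for every equivalence between causal equivalence and pomset trace equivalence.
\end{theorem}
\begin{proof}
Let $D$ be a nonempty finite set of tiles, with horizontal and vertical compatibility relations $H,V\subseteq D\times D$. It is undecidable whether $\nat^2$ can be tiled \cite{Ber66}. By compactness, it can be tiled iff every triangle $\Delta_k=\{(i,j)\in\nat^2\mid i+j\leq k\}$ can.

\emph{The first net} has the transitions
\[
\begin{array}{l@{\qquad}l}
(s_1,\ \mathit{origin},\ x_0\oplus y_0),&(x_0,\ \mathit{row},\ x_0\oplus y),\\
(y_0,\ \mathit{column},\ x\oplus y_0),&(x\oplus y,\ \mathit{cell},\ x\oplus y).
\end{array}
\]
In a process of $n\cdot s_1$, each event has an \emph{east} output, on $x_0$ or $x$, and a \emph{north} output, on $y_0$ or $y$. Let $\we(e)$ be the event whose east output $e$ consumes, and $\so(e)$ the event whose north output $e$ consumes. These partial maps are injective. For a cell $e$, both $d_1(e)=\so(\we(e))$ and $d_2(e)=\we(\so(e))$ are defined. Call the cell \emph{faulty} if $d_1(e)\neq d_2(e)$.

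A \emph{decoration} of the process gives each event $e$ a value $\tau(e)\in D\cup\{\top\}$ and a color $\chi(e)\in\{1,2,3\}$, subject to two rules.
\begin{enumerate}
\item[(D1)] $\tau(e)=\top$ iff $\we(e)$ or $\so(e)$ exists and has value $\top$, or $e$ is a cell with $\chi(d_1(e))\neq\chi(d_2(e))$.
\item[(D2)] If $\tau(e)\neq\top$, then $(\tau(\we(e)),\tau(e))\in H$ and $(\tau(\so(e)),\tau(e))\in V$, whenever these events exist.
\end{enumerate}

\emph{The second net} has a place $s_2$ and annotated copies of $x_0,x,y_0,y$. The east output of an event $e$ is to carry $(\tau(e),\chi(e),\chi(\so(e)))$, and its north output $(\tau(e),\chi(e),\chi(\we(e)))$, with a blank for an undefined entry. The inputs of $e$ then carry all that is needed to check (D1) and (D2) and to compute its output annotations. For each of the four transitions above (with $s_2$ for $s_1$), each annotation of its inputs, and each choice of value and color allowed by the rules, the second net has the corresponding transition, with the same label. So $s_2$ is active, and the processes of $n\cdot s_2$ correspond exactly to the decorated processes of $n\cdot s_1$, with the same causal nets.

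\emph{Suppose that $\nat^2$ has a tiling.} We show that every process of $n\cdot s_1$ has a decoration, so that $n\cdot s_1$ and $n\cdot s_2$ are causally equivalent. Join $d_1(e)$ to $d_2(e)$ for each faulty cell $e$. This graph has no loops, and its degree is at most two because $d_1$ and $d_2$ are injective. Let $\chi$ be a proper 3-coloring of it. Then $\chi(d_1(e))\neq\chi(d_2(e))$ iff $e$ is faulty.

Give the value $\top$ to the faulty cells and to all events above them. Assign coordinates to the other events by induction on $\prec$. An origin gets $(0,0)$. Any other $e$ gets the coordinates of $\we(e)$ plus $(1,0)$, or those of $\so(e)$ plus $(0,1)$. For a cell the two prescriptions agree, because $d_1(e)=d_2(e)$. Let $\tau(e)$ be the tile at the coordinates of $e$. Then (D1) and (D2) hold.

\emph{Suppose that $s_1$ and $s_2$ are pomset trace equivalent.} For each $k$, the marking $s_1$ has a process whose events form the grid $\Delta_k$, ordered componentwise. So some decorated process has the same labeled order, and we name its events by the elements of $\Delta_k$. Each event has as many inputs as immediate predecessors, so by (F2) it takes one input from each of them.

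We claim that $\so(i,j)=(i,j-1)$ whenever $j\geq1$. For $i=0$ this follows from the label $\mathit{column}$. Assume it for $i$, and let $(i+1,j)\in\Delta_k$ with $j\geq1$. Then $(i,j+1)\in\Delta_k$ and $\so(i,j+1)=(i,j)$. By injectivity, $\so(i+1,j)\neq(i,j)$, so $\so(i+1,j)=(i+1,j-1)$. This proves the claim.

It follows that $\we(i,j)=(i-1,j)$ whenever $i\geq1$. Thus no cell is faulty. By (D1) no event has value $\top$, and by (D2) the map $\tau$ tiles $\Delta_k$. As $k$ was arbitrary, $\nat^2$ has a tiling.
\fine
\end{proof}

%
\section{Conclusion and Future Research}\label{conc-sec}
%

The objection to place-based equivalences in \cite{ABS91,G15} is that they distinguish nets because of parts that are never reached. Corollary~\ref{mark-cor} gives the exact behavioral content of these distinctions. Each difference detected by $\sim_d$ shows up in the causal branching behavior when sufficiently many copies of the system are launched, and every difference that shows up in this way is detected. For a single closed system the objection stands. For a component that may be instantiated any number of times over shared places, no coarser equivalence is sound for $\sim_{fc}$.

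The closest earlier result concerns BPP nets, whose transitions have a single input token. There $\sim_d$ specializes to h-team bisimilarity, which coincides with $\sim_{fc}$ \cite{Gor22,Gor21}, and the hereditary variant is decidable as well \cite{FJLS10}. In BPP nets different copies cannot interact, so replication has no effect. Theorem~\ref{main-th} extends the coincidence to arbitrary synchronization, and the interaction between copies is what drives its proof. Gorrieri and Lanese \cite{GL25} propose $\sim_p$ as a decidable approximation of $\sim_{hfc}$. We have shown that $\sim_d$ equals $\sim_{hfc}$ on markings of the form $!m$.

Coarsest congruences have been studied in interleaving semantics, where the outcome is different. The largest relation on places whose fusion preserves $\sim_{int}$ is undecidable (see \cite{SS00,LBJ22}). So is resource similarity, the largest congruence for union included in $\sim_{int}$. Decidability is recovered by requiring the congruence to be itself a bisimulation \cite{LBJ22}. In that line of work, the reflexive place bisimulations of \cite{AS92} are a tractable approximation. By Theorem~\ref{cong-th}, their token-by-token version is exact for causal semantics, once prefixing is among the operators and places without outgoing arcs are ignored.

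The observation that, among many identical processes, whatever can be produced once can be produced in any quantity is classical in parameterized verification \cite{GS92,Esp14}. We use it in Lemma~\ref{probe-lem}, and Lemma~\ref{sat-lem} is a version of it that works against an opponent. The net $J$ is essentially Jan\v{c}ar's. The proof of Theorem~\ref{lin-th} borrows the idea of locally checkable labelings of grids from distributed computing \cite{NS95}.

Several questions remain. Our theorems do not cover the replicated problem for pomset bisimilarity or weak history-preserving bisimilarity. We have also left open whether $n\cdot s_1\sim_{fc}n\cdot s_2$ for all $n$ is decidable for non-active places of weighted nets. Finally, it is natural to ask whether branching d-place bisimilarity \cite{Gor23} has a similar characterization. With silent transitions a probe may be invisible, so Lemma~\ref{balance-lem} would need a different proof.

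\end{document}
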